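\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}

\title{\bf The Optimal Dimension of a Targeted Projection: Span Screening for Arbitrary Designs and Continuously Distributed Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study dimension reduction in sparse normal linear regression when the predictors are too strongly correlated for the active ones to be identified. Instead of asking a screening rule to retain each active predictor, we ask that the retained predictors nearly span each of them. This turns out to be possible for every design with columns of norm at most $\sqrt n$, provided the $k$ non-zero coefficients have bounded conditional densities and second moments. Suppose $k\to\infty$, $k=o(n)$ and $p/k=n^{b+o(1)}$ with $b>0$. We prove that $(1+2b+o(1))k$ is the smallest expected number of retained predictors for which the average unexplained fraction of the active predictors vanishes on all designs. Randomized screening weighted by posterior inclusion probabilities attains this number, and no linear projection improves on it. For a fixed budget of $d\ge k\ge2$ predictors, the minimax distance from an active predictor to the retained span has order $\min\{p^{k/(d+1-k)},\sqrt n\}$, up to a factor $\sqrt{\log p}$. These optimal rules are not known to be computationally efficient. A randomized LASSO has vanishing error with only slightly more than a logarithmic increase in size.
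\end{abstract}

\noindent{\bf Some key words:} Bayesian; Collinearity; Dimension reduction; Optimal transport; Polynomial method; Screening.

\medskip\noindent{\bf Short title}: Optimal Targeted Projection

\section{Introduction}

Regression problems in genomics and related fields often involve a number of predictors $p$ that far exceeds the sample size $n$. Only a small number $k$ of them may affect the response, but strong dependence among the predictors allows many different subsets to fit equally well. The analyst would still like to replace the design by a few features that lose none of the active predictors. It is not clear that such features can be learned, or how many are needed.

The usual first step is variable screening. A rule has the sure screening property if it retains all active predictors with high probability. Fan and Lv (2008) proved this property for marginal correlation screening, and later work covers forward regression (Wang, 2009), least squares projection (Wang and Leng, 2016) and iterative screening (Zhang et al., 2018). These results restrict the correlations or eigenvalues of the design. Some restriction is unavoidable, since an active predictor may have many copies. Clustering (B\"uhlmann et al., 2013) and credible sets (Wang et al., 2020) accommodate predictors that are nearly equal. They are not aimed at the case in which a combination of several predictors imitates a combination of quite different ones.

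A second approach compresses the design by a linear projection (Guhaniyogi and Dunson, 2015). For settings where variable selection is hopeless, Mukhopadhyay and Dunson (2017) proposed targeted random projection (TARP). It samples predictors with probabilities determined by their marginal utilities and then projects the sample; see also Parzer et al.\ (2023). Their motivation is that the data may carry too little information to learn the low-dimensional structure exactly. Their theory concerns the predictive density, and leaves open whether a data-informed projection can be made to \emph{contain} that structure.

We answer this question. We call a rule a \emph{span screening} rule if the active predictors lie close to the span of the retained ones. Copies of a predictor then cause no difficulty, but cancellation does. Accurate prediction locates just one vector in the $k$-dimensional active subspace, and very many candidate subspaces may pass near that vector in different directions. Our main finding is that, whatever the design, this happens for few values of the coefficients. If the coefficients have bounded densities and second moments, $k\to\infty$, $k=o(n)$ and $p/k$ grows like a power of $n$, then the optimal expected dimension is asymptotically
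\[
k\Big\{1+\frac{2\log(p/k)}{\log n}\Big\}.
\]
The method that attains it resembles the screening step of TARP, with posterior inclusion probabilities replacing marginal utilities. We also determine how the error falls as the budget grows beyond $k$, and give a guarantee for a polynomial time method.

The closest statistical work is that of B\"uhlmann et al.\ (2010), who showed that continuously distributed coefficients rule out exact cancellation almost surely. Their high-dimensional results assume in addition that the relevant partial correlations stay away from zero. Uhler et al.\ (2013) showed for graphical models that such assumptions can fail on much of the parameter space, because there are so many possible cancellations. Our results measure this effect in regression. Retaining exactly $k$ predictors costs a factor $p^k$ in accuracy, and retaining $d$ replaces that factor by its $(d+1-k)$th root. Guarantees for arbitrary designs are known for prediction (Raskutti et al., 2011; Chandrasekaran et al., 2025), but they do not control the individual active predictors.

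Two ideas are borrowed from analysis. Our basic determinant inequality is an entropy version of the transport argument of Serre (2018), in the style of Cordero-Erausquin (2002). The fixed-budget result adapts the polynomial method for the joints problem (Kaplan et al., 2010), and is closely related to the endpoint multilinear Kakeya inequalities (Guth, 2010; Zhang, 2018). We give a direct proof whose constants do not depend on $n$.

Section~\ref{sec:2} describes three screening rules. Section~\ref{sec:3} gives upper and lower bounds, and the Appendix contains the proofs. The paper is theoretical and reports no numerical study.

\section{The Proposed Method}\label{sec:2}

Let $X$ be a fixed $n\times p$ matrix, $p\ge2$, with columns satisfying $\|x_j\|^2\le n$. Nothing else is assumed about $X$. We observe
\begin{equation}\label{eq:model}
y=X\beta+\xi,\qquad \xi\sim N(0,I),
\end{equation}
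where the known noise variance has been scaled to one. The vector $\beta$ vanishes outside a set $S$ of at most $k\le p$ indices, and $(S,\beta)$ is independent of $\xi$.

For a subspace $V\subset\R^n$, let $P_V$ be the orthogonal projection on $V$, and put
\[
\rho_j(V)=\|(I-P_V)x_j\|,\qquad \ell(V)=\frac1{kn}\sum_{j\in S}\rho_j(V)^2 .
\]
For a set $A$ of predictors, $\rho_j(A)$ and $\ell(A)$ refer to the column span of $X_A$. With $k$ standardized active predictors, $\ell(A)$ is the average value of $1-R^2$ when they are regressed on $X_A$. Our rules select actual predictors, while our lower bounds allow any subspace chosen from the data, possibly at random.

\subsection{Choice of the projection}

\noindent{\bf Posterior-weighted screening.} Given a prior on $(S,\beta)$, let $q_j=P(j\in S\mid y)$. For $\lambda>0$, draw $A\subset\{1,\dots,p\}$ from the determinantal distribution
\begin{equation}\label{eq:dpp}
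P(A\mid y)\ \propto\ \det(X_A'X_A)\prod_{j\in A}\frac{q_j}{\lambda}.
\end{equation}
The determinant discourages redundant predictors. The rule is governed by the matrix
\[
W=W(y)=\sum_{j=1}^p q_jx_jx_j' .
\]
We will show that $W$ has few large eigenvalues, even when every $q_j$ is tiny.

\medskip\noindent{\bf Fixed-budget screening.} Fix a budget $d\ge k$ and $\delta\in(0,1)$. This rule starts from a pilot estimate $\hat\mu$ of $X\beta$ with accuracy $r>0$. It discards explanations of $\hat\mu$ that require exceptional coefficients, and spans the rest. Put
\[
m=d+1,\qquad \theta=\frac{k}{d+1-k},\qquad D=\lfloor m(ep/k)^\theta\rfloor,\qquad h=16m^2r .
\]
Let $\mathcal U$ be the union of all subspaces spanned by $k$ columns. For each $m\times n$ matrix $G$, choose measurably a non-zero polynomial $Q_G$ on $\R^m$, of degree at most $D$, that vanishes on $G\mathcal U$. One exists because each of the at most $(ep/k)^k$ subspaces imposes at most $\binom{D+k}{k}$ linear conditions, while
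\[
\binom{D+m}{m}\Big/\binom{D+k}{k}\ge(1+D/m)^{m-k}>(ep/k)^k .
\]
For a polynomial $Q$ and $z\in\R^m$, expand $Q(z+hu)=\sum_\alpha a_\alpha u^\alpha$ in multi-index notation, and define the Hilbert norm $\|Q\|_z^2=\sum_\alpha\alpha!\,a_\alpha^2$. Write $\partial_vQ=v'\nabla Q$. Given $\Lambda>0$, call a pair $(j,\mu)$ with $\mu\in\mathcal U$ \emph{admissible} if
\begin{equation}\label{eq:adm}
P\big\{\|\partial_{Gx_j}Q_G\|_z>\Lambda\|Q_G\|_z\big\}\le\frac1{8m},
\end{equation}
where $G$ has independent $N(0,1)$ entries and $z\mid G\sim N(G\mu,64m^3r^2I)$. By Fatou's lemma, the admissible $\mu$ form a closed set for each $j$. Let
\[
\mathcal C=\{j:\ (j,\mu)\mbox{ is admissible for some $\mu$ with }\|\mu-\hat\mu\|\le r\}.
\]
If $X_{\mathcal C}$ has rank at most $d$, let $A\subset\mathcal C$ index a basis of its span. Otherwise let $A$ maximize $\det(X_A'X_A)$ among subsets of $\mathcal C$ of size $d$.

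\medskip\noindent{\bf Randomized LASSO.} For $\eta\ge1$, add independent $N(0,(\eta^2-1)I)$ noise to $y$ to obtain $\tilde y$. Let $\hat\beta$ minimize $\frac12\|\tilde y-Xb\|^2+\gamma\|b\|_1$, and let $A$ index a basis of the span of the columns with $\hat\beta_j\ne0$.

\subsection{Tuning Parameters and Computational Complexity}\label{sec:tune}

Let $K$ be the density bound in Assumption (A1) below. In (\ref{eq:dpp}), a larger $\lambda$ gives a smaller set, and $\lambda=n/\log^3n$ gives the optimal size. For the fixed-budget rule we take $\Lambda=256\pi KkmD/\delta$. For the LASSO with target loss $\varepsilon$ we take
\[
\gamma=\frac{\varepsilon n}{2K},\qquad \eta=\frac{\gamma}{4\sqrt{n\log(np)}} .
\]
Sampling from (\ref{eq:dpp}) takes polynomial time once the $q_j$ are known (Kulesza and Taskar, 2012), but computing the $q_j$ may be hard. We do not claim an efficient implementation of the fixed-budget rule. The third rule solves a single convex program.

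\section{Theory on Screening Accuracy}\label{sec:3}

We use the following assumptions on the law of $(S,\beta)$.

\medskip
{\bf Assumption (A1)} For each $j\in S$, the conditional law of $\beta_j$ given $S$ and the other coefficients has a density bounded by $K$.

\medskip
{\bf Assumption (A2)} $E\|\beta\|^2\le kv$ for a constant $v$.

\begin{remark}\label{rm1}
The support may be fixed or random, and the coefficients need not be centered or independent. No minimum signal strength is required. However, (A1) cannot be dropped. Let $u_0,\dots,u_J$ be orthonormal, with $J=\min\{n-1,\lfloor p/2\rfloor\}$, and take the columns $\sqrt{n/2}\,(u_0\pm u_i)$, $i\ge1$. Let the $i$th pair be active with both coefficients equal to one, where $i$ is uniform. Then $y$ is independent of $i$, so every rule has $E\ell(V)\ge\frac12(1-E\dim V/J)$. Thus fixed coefficients can force a dimension of order $\min\{n,p\}$ when $k=2$.
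\end{remark}

\paragraph{Posterior-weighted screening.} Define
\[
\kappa=2K\sqrt{2n\log(4p)},\qquad
B=k\log\frac{ep}{k}+\frac k2\log\{(1+n)(1+v)\}+2k,\qquad
d_\lambda=\frac{B}{\log(1+\lambda/\kappa)} .
\]

\begin{theorem}\label{thm:1}
The following statements hold for every design and every $\lambda>0$.

(a) If the law of $(S,\beta)$ satisfies (A1)--(A2) and is used as the prior, then rule (\ref{eq:dpp}) has
\[
E|A|\le d_\lambda,\qquad E\ell(A)\le\frac{\lambda d_\lambda}{kn}.
\]

(b) For each $\varepsilon\in(0,1)$ there is one randomized rule, depending only on $X,k,K,v,\lambda$ and $\varepsilon$, such that under every law satisfying (A1)--(A2),
\[
E|A|\le(1+2\varepsilon)d_\lambda,\qquad E\ell(A)\le\frac{3\lambda d_\lambda}{\varepsilon kn}.
\]
\end{theorem}

The next result shows that this bound is sharp, including its leading constant.

\begin{theorem}\label{thm:2}
Fix $K\ge1$ and $v\ge3$. Suppose that $k\to\infty$, $k=o(n)$ and $\log(p/k)/\log n\to b\in(0,\infty)$.

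(a) There are rules with $E|A|\le(1+2b+o(1))k$ and $E\ell(A)\to0$, uniformly over all designs and all laws satisfying (A1)--(A2).

(b) For each $\varepsilon>0$ there are $c>0$, designs, and laws satisfying (A1)--(A2) with the following property. For all large $n$, every data-dependent subspace with $E\dim V\le(1+2b-\varepsilon)k$ has $E\ell(V)\ge c$, even if the law is known.
\end{theorem}

\noindent Theorems \ref{thm:1} and \ref{thm:2} are proved in the Appendix.

\begin{remark}
The threshold has a simple interpretation. Each dimension of the response carries about $\frac12\log n$ nats. Describing the support, and the coefficients to within the noise level, takes about $k\log(p/k)+\frac k2\log n$ nats. The optimal dimension is the ratio. Remark~\ref{rm1} shows that this count is not itself a proof, since it gives the wrong answer for fixed coefficients. In the regime of Theorem~\ref{thm:2}, the choice $\lambda=n^{1/2+a}$ with fixed $a\in(0,1/2)$ still gives $E|A|=O(k)$, and the loss becomes $O(n^{-1/2+a})$.
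\end{remark}

\paragraph{Fixed-budget screening.} The previous results concern expected size and average loss. For small $k$ we can fix the size, control every active predictor, and find the rate of the error. Recall that $\theta=k/(d+1-k)$.

\begin{theorem}\label{thm:3}
Let (A1) hold, and let $\hat\mu$ be any estimator with $P(\|\hat\mu-X\beta\|>r)\le\delta/2$. For every design, the fixed-budget rule selects at most $d$ predictors, and with probability at least $1-\delta$,
\[
\max_{j\in S}\rho_j(A)\le C\,\frac{Kkd^6r}{\delta}\Big(\frac{ep}{k}\Big)^{\theta},
\]
where $C$ is an absolute constant. In model (\ref{eq:model}), best subset regression provides such a $\hat\mu$ with $r=4\{2k\log(ep/k)+\log(2/\delta)\}^{1/2}$.
\end{theorem}

\begin{theorem}\label{thm:4}
There is an absolute constant $c>0$ with the following property. Let $2\le k\le d<n$, and suppose that
\[
R=c\,d^{-8}\min\big\{(cp/d^6)^{\theta},\sqrt n\big\}\ \ge\ 1 .
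\]
Then there is a design such that, for every data-dependent subspace $V$ of dimension at most $d$, some support $S$ of size $k$ with independent uniform coefficients on $[1,2]$ has
\[
P\Big\{\max_{j\in S}\rho_j(V)\ge R\Big\}\ge\frac1{2d}.
\]
\end{theorem}

\noindent Theorems \ref{thm:3} and \ref{thm:4} are proved in the Appendix.

\begin{remark}
Fix $d\ge k\ge2$, $K\ge1$ and $\delta<1/(2d)$. Since $\rho_j\le\sqrt n$ always, the minimax error for large $n$ and $p$ has order $\min\{p^\theta,\sqrt n\}$, up to a factor $\sqrt{\log p}$. For any $k$, the budget $d=k+\lceil k\log(ep/k)\rceil$ gives $(ep/k)^\theta\le e$. For fixed $K$ and $\delta$, every standardized active predictor then has $1-R^2\le(k\log(ep))^{O(1)}\cdot O(1/n)$, with no restriction on $p$. If a later response has mean $X_S\beta^*$ for an arbitrary $\beta^*$, and independent standard normal noise, then least squares on $X_A$ has conditional risk at most $\{d+\|\beta^*\|_1^2\max_{j\in S}\rho_j(A)^2\}/n$ per observation. Finally, Theorem~\ref{thm:3} uses the data only through $\hat\mu$. It therefore applies to any generalized linear model for which an error bound on the linear predictor is available.
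\end{remark}

\paragraph{Randomized LASSO.} Vanishing loss can also be achieved in polynomial time.

\begin{theorem}\label{thm:5}
Let (A1)--(A2) hold and $\varepsilon\ge8K\sqrt{\log(np)/n}$. For every design, the randomized LASSO tuned as in Section~\ref{sec:tune} satisfies
\[
E\ell(A)\le\varepsilon,\qquad E|A|\le\frac{64K\sqrt v\,k\log(np)}{\varepsilon}+4 .
\]
\end{theorem}

\noindent Theorem \ref{thm:5} is proved in the Appendix.

\begin{remark}
Two gaps remain. We do not know whether a polynomial time rule can attain the size in Theorem~\ref{thm:2}. Also, Theorems \ref{thm:3} and \ref{thm:4} differ by powers of $d$. When $k$ is a power of $n$, we therefore obtain the optimal dimension but not the optimal rate of the error.
\end{remark}

\section{Appendix}

We first collect five lemmas and then prove the theorems. The letters $c$ and $C$ denote positive constants whose values may change.

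\medskip\noindent{\bf Some Useful Results}

\begin{lemma}\label{lm:1}
Let $f$ and $g$ be probability densities on $\R^n$ with finite second moments, with $f>0$ everywhere. There is a convex function $\varphi:\R^n\to\R$ whose gradient $T$ maps $f$ to $g$. Its Alexandrov Hessian $H$ satisfies $f(y)=g(T(y))\det H(y)$ almost everywhere.
\end{lemma}
\noindent This is due to Brenier (1991) and McCann (1997); see Villani (2003), Theorems 2.12 and 4.8.

\begin{lemma}\label{lm:2}
If the law of $(S,\beta)$ satisfies (A1)--(A2) and is used as the prior, then
\[
E\log\det(I+W/\kappa)\le B .
\]
\end{lemma}

\begin{proof}
Put $a=\sqrt{2n\log(4p)}$ and $\mathcal K=\{u:\max_j|x_j'u|\le a\}$. By a union bound, $\mathcal K$ has standard normal probability at least $1/2$. Apply Lemma~\ref{lm:1} with $f$ the marginal density of $y$ and $g$ the standard normal density conditioned on $\mathcal K$. Then $T\in\mathcal K$ and $H$ is positive definite almost everywhere. Writing $\mathrm{Ent}(y)=-E\log f(y)$, which is finite, we get
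\begin{equation}\label{eq:ma}
-E\log\det H\le\log2-\frac n2\log(2\pi)-\frac12E\|T\|^2+\mathrm{Ent}(y).
\end{equation}
The matrix $(I+W/\kappa)H$ has positive eigenvalues. Applying $\log t\le t-1$ to them gives
\begin{equation}\label{eq:amgm}
\log\det(I+W/\kappa)\le\tr H+\kappa^{-1}\tr(WH)-n-\log\det H .
\end{equation}

{\it Bounding the traces.} Fix a vector $u\ne0$. On almost every line parallel to $u$, the function $\psi(t)=u'T(y_0+tu)$ agrees almost everywhere with the derivative of a convex function. So it can be taken non-decreasing, and $\psi'(t)=u'H(y_0+tu)u$ for almost every $t$. The exceptional lines have probability zero below, because $\xi$ has a density.

First take $u=x_j$ with $j\in S$, and condition on $S$, $\xi$ and all coefficients except $\beta_j$. Since $|\psi|\le a$, Assumption (A1) bounds the conditional mean of $x_j'Hx_j$ by $K\int\psi'\le2Ka=\kappa$. As $H$ is a function of $y$,
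\begin{equation}\label{eq:tr1}
E\tr(WH)=E\sum_{j\in S}x_j'Hx_j\le k\kappa .
\end{equation}
Next take $u$ to be the $i$th coordinate vector, and condition on everything except $\xi_i$. With $\phi$ the standard normal density, integration by parts gives $E\xi_i\psi(\xi_i)=\int\phi\,d\psi\ge E\psi'(\xi_i)$. Summing over $i$,
\begin{equation}\label{eq:tr2}
E\tr H\le E\,\xi'T\le\tfrac12(n+E\|T\|^2).
\end{equation}
Combining (\ref{eq:ma})--(\ref{eq:tr2}),
\begin{equation}\label{eq:ent}
E\log\det(I+W/\kappa)\le k+\log2+\mathrm{Ent}(y)-\frac n2\log(2\pi e).
\end{equation}

{\it Bounding the entropy.} The support takes at most $(ep/k)^k$ values. Let $\Sigma_S=E(\beta_S\beta_S'\mid S)$. The normal law maximizes entropy for given second moments, so
\[
\mathrm{Ent}(y)-\frac n2\log(2\pi e)\le k\log\frac{ep}k+\frac12E\log\det(I+X_S\Sigma_SX_S').
\]
Replacing $\Sigma_S$ by $I+\Sigma_S$ increases the last determinant to
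\[
\det(I+\Sigma_S)\det\{(I+\Sigma_S)^{-1}+X_S'X_S\}\le(1+\tr\Sigma_S/k)^k(1+n)^k .
\]
Here we used the arithmetic--geometric mean inequality and Hadamard's inequality. Jensen's inequality, (A2) and (\ref{eq:ent}) finish the proof.
\end{proof}

The scalar case of the next lemma is classical (Macintyre and Fuchs, 1940).

\begin{lemma}\label{lm:3}
Let $\Pi(t)$ be a non-zero polynomial of degree at most $D$ with coefficients in a finite-dimensional real Hilbert space. For $\Lambda>0$, the set $\{t\in\R:\|\Pi'(t)\|>\Lambda\|\Pi(t)\|\}$ has Lebesgue measure at most $16\pi D/\Lambda$.
\end{lemma}

\begin{proof}
First let $\Pi$ be real-valued, of degree $D'\le D$. Reflect its roots into the closed lower half-plane, call the results $z_i$, and put $F(z)=\sum_i(z-z_i)^{-1}$. Then $\Pi'/\Pi=\operatorname{Re}F$ on $\R$, and $\operatorname{Im}F\le0$ on the closed upper half-plane. For $a>0$, the rational function $w=F/(F-ia)$ is bounded there, and
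\[
\operatorname{Re}w=\frac{|F|^2+a|\operatorname{Im}F|}{|F|^2+2a|\operatorname{Im}F|+a^2}.
\]
This is non-negative, and is at least $1/2$ where $|F|\ge a$. Since $s\,w(is)\to D'/a$ as $s\to\infty$, the Poisson formula gives $\int_\R\operatorname{Re}w=\pi D'/a$. Hence $\{|\Pi'|>a|\Pi|\}$ has measure at most $2\pi D/a$.

In general, let $g$ be a standard normal vector in the Hilbert space. For fixed $t$, with probability at least $1/2$ we have both $|\langle g,\Pi'(t)\rangle|\ge\|\Pi'(t)\|/2$ and $|\langle g,\Pi(t)\rangle|\le2\|\Pi(t)\|$. Apply the scalar bound to $\langle g,\Pi\rangle$ with $a=\Lambda/4$, and use Fubini's theorem.
\end{proof}

\begin{lemma}\label{lm:4}
If a polynomial $Q$ on $\R^m$ has a zero within distance $h$ of $z$, then
\[
\|Q\|_z^2\le eh^2\sum_{i=1}^m\|\partial_iQ\|_z^2 .
\]
\end{lemma}

\begin{proof}
Write $Q(z+hu)=\sum_\alpha a_\alpha u^\alpha$ and $\Sigma=\sum_{\alpha\ne0}\alpha!\,a_\alpha^2$. Then $h^2\sum_i\|\partial_iQ\|_z^2=\sum_\alpha|\alpha|\,\alpha!\,a_\alpha^2\ge\Sigma$. If $Q(z+hu)=0$ with $\|u\|\le1$, the Cauchy--Schwarz inequality gives $a_0^2\le\Sigma\sum_{\alpha\ne0}u^{2\alpha}/\alpha!\le(e-1)\Sigma$. Thus $\|Q\|_z^2=a_0^2+\Sigma\le e\Sigma$.
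\end{proof}

Both lower bounds rest on the following construction.

\begin{lemma}\label{lm:5}
Let $2\le k<m$, $J=m-k$ and $\theta=k/J$. Let $L$ be a positive integer, $M\ge1$, and $p\ge64m^2L^2(8L^2M)^{1/\theta}$. Put $\tau=M/(5m^{3/2}L)$. There are $p$ columns in $\R^m$ with norms at most $3L\sqrt mM$, and $J+1$ regression experiments on one probability space, with supports $S_a$ and responses $y_a$, $0\le a\le J$, such that:

(i) Each experiment follows (\ref{eq:model}) in $\R^m$ with $|S_a|=k$. Given $S_a$, the active coefficients are independent and uniform on $[1,2]$.

(ii) On an event $\mathcal G$ of probability at least $1-3m^2/L$, we have $y_0=\dots=y_J$, and every unit vector $\nu\in\R^m$ has $|\nu'x_j|\ge\tau$ for some $j\in S_0\cup\dots\cup S_J$.

(iii) Under the prior that chooses one of the experiments uniformly, the smallest eigenvalue of $W$ is at least $\tau^2/(2m)$ with probability at least $1-6m^2/L$.
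\end{lemma}

\begin{proof}
The columns carry the digits of a number system, so that a large change in one column can be hidden by changing the digits of the others.

{\it The design.} Let $u_1,\dots,u_k,f_1,\dots,f_J$ be an orthonormal basis, and put $f_0=0$ and $t=(LM)^{1/\theta}\ge1$. For $1\le l\le k$ and $1\le a\le J$, let $w_{la}$ be the length of $[l-1,l]\cap[(a-1)\theta,a\theta]$. Then $\sum_aw_{la}=1$ and $\sum_lw_{la}=\theta$, and each $l$ has at most $2+1/\theta$ indices $a$ with $w_{la}>0$. For those pairs put $N_{la}=4L\lceil t^{w_{la}}\rceil\le8Lt^{w_{la}}$.

Fix $a$, and list the indices $l$ with $w_{la}>0$ as $l_1<\dots<l_s$. Define
\[
\epsilon_0=1,\qquad \epsilon_i=\epsilon_{i-1}L/N_{l_ia},\qquad \epsilon(l_i,a)=\epsilon_i .
\]
Then $\epsilon_i\le1/4$ for $i\ge1$, and $\epsilon_s\le t^{-\theta}=1/(LM)$. Also fix an index $l^*(a)\ne l_1$, which is possible since $k\ge2$. The $l$th group of columns consists of the vectors
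\[
M\Big(u_l+\sum_{a:\,w_{la}>0}\epsilon(l,a)\,g_{la}f_a+f_{a'}\Big),
\]
with digits $g_{la}\in\{1,\dots,N_{la}\}$ and label $a'\in\{0,\dots,J\}$. Since $\epsilon(l,a)g_{la}\le L$, the norms are at most $3L\sqrt mM$. There are at most $m^2(8L)^{2+1/\theta}t\le p$ columns. Any remaining columns are zero.

{\it The experiments.} Draw independent uniform digits, and independent $b_1,\dots,b_k$ uniform on $[1,2]$. Each experiment uses one column from each group, the one from group $l$ having coefficient $b_l$. Experiment $0$ uses the drawn digits and all labels zero.

Experiment $a\ge1$ changes the label in group $l^*(a)$ to $a$, which adds $Mb_{l^*(a)}f_a$ to the mean. To compensate, put $\Delta_0=b_{l^*(a)}$ and, for $i=1,\dots,s$,
\[
z_i=\lfloor\Delta_{i-1}/(b_{l_i}\epsilon_i)\rfloor,\qquad \Delta_i=\Delta_{i-1}-z_ib_{l_i}\epsilon_i .
\]
Then $0\le\Delta_i\le2\epsilon_i$ and $0\le z_i\epsilon_i\le2\epsilon_{i-1}$, so $z_i\le2N_{l_ia}/L$. Replace $g_{l_ia}$ by $g_{l_ia}-z_i$ modulo $N_{l_ia}$. Given the $b_l$, the new digits are still independent and uniform, as (i) requires.

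With probability at least $1-2k/L$ no digit wraps around. The means of experiments $a$ and $0$ then differ by $M\Delta_s\le2/L$ in norm. Given the digits and coefficients, couple $y_a$ maximally with $y_0$. In the absence of wrapping, they differ with probability at most $1/L$. Let $\mathcal G$ be the event that no digit wraps and all responses agree. Then $P(\mathcal G^c)\le J(2k+1)/L\le3m^2/L$.

On $\mathcal G$, the columns from group $l^*(a)$ in experiments $a$ and $0$ differ by a multiple of $f_a$. The multiple is at least $M/2$, because $l^*(a)\ne l_1$ and $z_i\epsilon_i\le1/2$ for $i\ge2$. Suppose that $|\nu'x_j|\le\zeta M$ for all $j\in\bigcup_aS_a$. Then $|\nu'f_a|\le4\zeta$ for each $a$, and the columns in $S_0$ give $|\nu'u_l|\le\zeta+4JL\zeta\le5mL\zeta$. Hence $1=\|\nu\|\le5m^{3/2}L\zeta$, which proves (ii).

{\it The posterior.} Let $\nu(y)$ be a unit eigenvector for the smallest eigenvalue of $W(y)$, and let $F$ be the set of $y$ where that eigenvalue is below $\tau^2/(2m)$. By (ii),
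\begin{align*}
\frac{\tau^2}{2m}P(y\in F)&\ge E\{1_F(y)\,\nu'W\nu\}
=\frac1{J+1}\sum_{a=0}^JE\Big[1_F(y_a)\sum_{j\in S_a}\{\nu(y_a)'x_j\}^2\Big]\\
&\ge\frac{\tau^2}{m}P(\mathcal G,\ y_0\in F)\ge\frac{\tau^2}{m}\{P(y\in F)-P(\mathcal G^c)\}.
\end{align*}
So $P(y\in F)\le2P(\mathcal G^c)$, which proves (iii).
\end{proof}

\medskip\noindent{\bf Proofs of the Theorems}

\begin{proof}[{\bf Proof of Theorem \ref{thm:1}}]
{\it Part (a).} We use two standard identities for determinantal sampling (compare Derezi\'nski et al., 2020). Let $\Psi(A)$ be the right side of (\ref{eq:dpp}), and let $s_i$ be the eigenvalues of $W$. Expansion in principal minors gives $\sum_At^{|A|}\Psi(A)=\det(I+tW/\lambda)$. Differentiating the logarithm at $t=1$,
\[
E(|A|\mid y)=\sum_i\frac{s_i}{s_i+\lambda}\le\sum_i\min\{1,s_i/\lambda\}\le\frac{\log\det(I+W/\kappa)}{\log(1+\lambda/\kappa)} .
\]
The last step holds because $s\mapsto\log(1+s/\kappa)$ is concave and increasing. Lemma~\ref{lm:2} gives $E|A|\le d_\lambda$.

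For $j\notin A$ we have $\Psi(A\cup\{j\})=\Psi(A)q_j\rho_j(A)^2/\lambda$. Summing over $A$ and $j\notin A$ counts each set once for each of its elements. Since $A$ and $S$ are independent given $y$,
\[
E\sum_{j\in S}\rho_j(A)^2=E\sum_{j=1}^pq_j\rho_j(A)^2=\lambda E|A|\le\lambda d_\lambda .
\]

{\it Part (b).} Let $\mathcal P$ be the set of laws satisfying (A1)--(A2). Assumption (A1) is equivalent to the inequalities
\[
E\{1(S=S_0)\psi(\beta_{S_0})\}\le KE\Big\{1(S=S_0)\int\psi(t,\beta_{S_0\setminus j})\,dt\Big\}
\]
for all $S_0$, all $j\in S_0$ and all continuous, compactly supported $\psi\ge0$. These inequalities are linear and survive weak limits. Assumption (A2) is also linear, survives weak limits, and gives tightness. Hence $\mathcal P$ is convex and weakly compact.

Consider the bounded loss $|A|+(\varepsilon/\lambda)\sum_{j\in S}\rho_j(A)^2$. The risk of any randomized rule is continuous in $\beta$, because $N(X\beta,I)$ is continuous in total variation. The Bayes risk is therefore continuous and affine on $\mathcal P$, and affine in the rule. For such a payoff, with one strategy set compact and both convex, the infimum and the maximum can be exchanged (Fan, 1953). By part (a), each law admits a rule with Bayes risk at most $(1+\varepsilon)d_\lambda$. So one rule has Bayes risk at most $(1+2\varepsilon)d_\lambda$ throughout $\mathcal P$, and both claims follow.
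\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm:2}}]
{\it Part (a).} Apply Theorem~\ref{thm:1}(b) with $\lambda=n/\log^3n$ and $\varepsilon=1/\log n$. Since $\log p=O(\log n)$, we have $\log(1+\lambda/\kappa)\sim\frac12\log n$ and $B\sim(b+\frac12)k\log n$. Thus $d_\lambda\sim(1+2b)k$ and $E\ell(A)=O(1/\log^2n)$.

{\it Part (b).} Fix integers $m_0>k_0\ge2$ and $L$ such that
\[
\frac{m_0}{k_0}<1+2b,\qquad \frac{m_0}{k_0}\Big(1-\frac{6m_0^2}L\Big)>1+2b-\frac\varepsilon2 .
\]
Put $N=\lfloor k/k_0\rfloor$ and $M=\sqrt n/(3L\sqrt{m_0})$. With these parameters, Lemma~\ref{lm:5} requires $O(n^{(m_0-k_0)/(2k_0)})$ columns. The exponent is less than $b$, so $\lfloor p/N\rfloor=n^{b+o(1)}$ columns suffice for large $n$. Since $k=o(n)$, we can place $N$ copies of the construction in orthogonal subspaces of $\R^n$. Set any remaining columns to zero. Give the copies independent priors as in Lemma~\ref{lm:5}(iii). The column norms are at most $\sqrt n$, and (A1)--(A2) hold.

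The matrix $W$ is block diagonal, and each block is the matrix of Lemma~\ref{lm:5}(iii). Write $\tau^2/(2m_0)=c_0n$, where $c_0>0$ does not depend on $n$. Let $Z$ be the number of eigenvalues of $W$ that are at least $c_0n$. Then $EZ\ge Nm_0(1-6m_0^2/L)\ge(1+2b-\varepsilon/2)k$ for large $n$. For every data-dependent $V$,
\[
kn\,E\ell(V)=E\tr\{(I-P_V)W\}\ge c_0n\,(EZ-E\dim V).
\]
The claim follows with $c=c_0\varepsilon/2$.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm:3}}]
{\it The active predictors are candidates.} Let $\mu=X\beta$, and write $z=G\mu+\omega$ with $\omega\sim N(0,64m^3r^2I)$. Fix $j\in S$, and condition on $S$, $G$, $\omega$ and all coefficients except $\beta_j$. Then $z=z_0+\beta_jGx_j$ for a fixed $z_0$. The map
\[
\Pi(t)=Q_G(z_0+tGx_j+\cdot)
\]
is a non-zero polynomial in $t$ of degree at most $D$. Its values lie in the space of polynomials of degree at most $D$ with norm $\|\cdot\|_0$. We have $\|\Pi(\beta_j)\|_0=\|Q_G\|_z$ and $\|\Pi'(\beta_j)\|_0=\|\partial_{Gx_j}Q_G\|_z$. By Lemma~\ref{lm:3} and (A1), the event in (\ref{eq:adm}) has conditional probability at most $16\pi KD/\Lambda$.

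By Fubini's theorem and Markov's inequality, $(j,\mu)$ fails to be admissible with probability at most $128\pi KmD/\Lambda=\delta/(2k)$, given $S$. A union bound and the accuracy of $\hat\mu$ give $P(S\subset\mathcal C)\ge1-\delta$.

{\it All candidates are close to the span of $X_A$.} This step holds for every value of $\hat\mu$. Let $j\in\mathcal C$ have $\rho=\rho_j(A)>0$. Then $|A|=d$, and we write $A\cup\{j\}=\{j_1,\dots,j_m\}$. The distance of one of these $m$ columns from the span of the others is the volume of all $m$ divided by the volume of the others. Since $A$ has maximal volume, each of these distances is at least $\rho$.

Choose $\mu_a$ within $r$ of $\hat\mu$ such that $(j_a,\mu_a)$ is admissible. Draw $G$ and $\omega$ afresh, and put $z=G\mu_1+\omega$ and $v_a=Gx_{j_a}$. Consider three events:
\begin{enumerate}
\item[(1)] $\|\partial_{v_a}Q_G\|_z\le\Lambda\|Q_G\|_z$ for all $a$;
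\item[(2)] $\|\omega\|\le h$;
\item[(3)] each $v_a$ is at distance at least $\rho/(4m)$ from the span of the others.
\end{enumerate}
The total variation distance between $(G,z)$ and $(G,G\mu_a+\omega)$ is at most
\[
\frac{E\|G(\mu_1-\mu_a)\|}{16m^{3/2}r}\le\frac{2r\sqrt m}{16m^{3/2}r}=\frac1{8m}.
\]
By (\ref{eq:adm}), event (1) therefore fails with probability at most $1/4$. So does (2), by Markov's inequality, as $E\|\omega\|^2=h^2/4$. For (3), take the component of $x_{j_a}$ orthogonal to the other $m-1$ columns. Its image under $G$ is independent of their images, which span a hyperplane almost surely. The distance in (3) is thus at least $\rho$ times the absolute value of a standard normal variable. So (3) also fails with probability at most $1/4$.

Fix $G$ and $\omega$ for which all three events hold. Define the positive semidefinite matrix $\Gamma$ by $u'\Gamma u=\|\partial_uQ_G\|_z^2/\|Q_G\|_z^2$. Since $Q_G(G\mu_1)=0$, event (2) and Lemma~\ref{lm:4} give $\tr\Gamma\ge1/(eh^2)$. Let $w_1,\dots,w_m$ be the basis dual to $v_1,\dots,v_m$. Then $\sum_av_aw_a'=I$, and $\|w_a\|\le4m/\rho$ by (3). Using (1),
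\[
\frac1{\sqrt e\,h}\le\|\Gamma^{1/2}\|_F\le\sum_a\|\Gamma^{1/2}v_a\|\,\|w_a\|\le\frac{4m^2\Lambda}{\rho}.
\]
Hence $\rho\le106\,m^4r\Lambda$. Substituting $\Lambda$, $D\le m(ep/k)^\theta$ and $m\le2d$ gives the stated bound.

{\it The pilot estimate.} Let $\hat\mu$ be a point of $\mathcal U$ nearest to $y$. Then $\|\hat\mu-\mu\|^2\le2\xi'(\hat\mu-\mu)$, so $\|\hat\mu-\mu\|\le2\max_V\|P_V\xi\|$. Here $V$ ranges over the spans of $X_{S\cup S'}$ with $|S'|=k$. There are at most $(ep/k)^k$ of these, and each has $E\exp(\|P_V\xi\|^2/4)\le2^k$. Therefore $P(\|\hat\mu-\mu\|>r)\le(2ep/k)^ke^{-r^2/16}\le\delta/2$.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm:4}}]
Apply Lemma~\ref{lm:5} with $m=d+1$, $L=6m^2$ and
\[
M=\min\Big\{\frac1{288m^4}\Big(\frac{p}{2304m^6}\Big)^\theta,\ \frac{\sqrt n}{18m^{5/2}}\Big\}.
\]
The condition on $p$ holds and the column norms are at most $\sqrt n$. If $c$ is small enough, then $\tau=M/(30m^{7/2})\ge R\ge1$, and in particular $M\ge1$.

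Embed $\R^m$ in $\R^n$. Let all experiments share the remaining noise coordinates and the randomization of the rule. On $\mathcal G$, which has probability at least $1/2$, the rule returns the same $V$ in all experiments. Since $\dim V<m$, some unit vector $\nu\in\R^m$ is orthogonal to $V$. By Lemma~\ref{lm:5}(ii), some experiment has an active column with $\rho_j(V)\ge|\nu'x_j|\ge\tau$. There are $J+1\le d$ experiments, so in one of them this occurs with probability at least $1/(2d)$. The same bound then holds for some fixed value of its support.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm:5}}]
Let $\mu=X\beta$, $\hat\mu=X\hat\beta$, and let $V$ be the span of $X_A$. The map $\tilde y\mapsto\hat\mu$ is Lipschitz, with Jacobian $P_V$ at almost every $\tilde y$, for every design (Tibshirani and Taylor, 2012).

Fix $j\in S$ and condition on everything except $\beta_j$. By the optimality conditions, $x_j'(\tilde y-\hat\mu)$ lies in $[-\gamma,\gamma]$. It is Lipschitz in $\beta_j$, and almost surely its derivative equals $\rho_j(A)^2$ almost everywhere. By (A1), the conditional mean of $\rho_j(A)^2$ is at most $2K\gamma=\varepsilon n$. This proves the first claim.

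The condition on $\varepsilon$ ensures that $\eta\ge1$, and $\zeta=\tilde y-\mu\sim N(0,\eta^2I)$. Put $Z=\zeta'(\hat\mu-\mu)$. Stein's identity gives $E|A|=EZ/\eta^2$. Let $\zeta_1=\zeta\,1(\|X'\zeta\|_\infty>\gamma/2)$. The event in the indicator has probability at most $2/(n^2p)$, and $E\|\zeta\|^4\le3n^2\eta^4$. So $E\|\zeta_1\|^2\le2\eta^2$ by the Cauchy--Schwarz inequality. We have
\[
Z\le\tfrac\gamma2(\|\hat\beta\|_1+\|\beta\|_1)+\|\zeta_1\|^2+\tfrac14\|\hat\mu-\mu\|^2 ,
\]
while optimality of $\hat\beta$ gives $\frac12\|\hat\mu-\mu\|^2+\gamma\|\hat\beta\|_1\le Z+\gamma\|\beta\|_1$. Together these yield $Z\le2\gamma\|\beta\|_1+2\|\zeta_1\|^2$. The second claim follows from $E\|\beta\|_1\le k\sqrt v$ and $\gamma/\eta^2=32K\log(np)/\varepsilon$.
\end{proof}

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Brenier, Y. (1991). Polar factorization and monotone rearrangement of vector-valued functions. \emph{Comm. Pure Appl. Math.}, 44:375--417.
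\item B\"uhlmann, P., Kalisch, M., and Maathuis, M. H. (2010). Variable selection in high-dimensional linear models: partially faithful distributions and the PC-simple algorithm. \emph{Biometrika}, 97:261--278.
\item B\"uhlmann, P., R\"utimann, P., van de Geer, S., and Zhang, C.-H. (2013). Correlated variables in regression: clustering and sparse estimation. \emph{J. Statist. Plann. Inference}, 143:1835--1858.
\item Chandrasekaran, G., Meka, R., and Stavropoulos, K. (2025). Sparse linear regression is easy on random supports. arXiv:2511.06211.
\item Cordero-Erausquin, D. (2002). Some applications of mass transport to Gaussian-type inequalities. \emph{Arch. Ration. Mech. Anal.}, 161:257--269.
\item Derezi\'nski, M., Khanna, R., and Mahoney, M. W. (2020). Improved guarantees and a multiple-descent curve for column subset selection and the Nystr\"om method. \emph{Adv. Neural Inf. Process. Syst.}, 33.
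\item Fan, J. and Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. \emph{J. R. Stat. Soc. B}, 70:849--911.
\item Fan, K. (1953). Minimax theorems. \emph{Proc. Natl. Acad. Sci. USA}, 39:42--47.
\item Guhaniyogi, R. and Dunson, D. B. (2015). Bayesian compressed regression. \emph{J. Amer. Statist. Assoc.}, 110:1500--1514.
\item Guth, L. (2010). The endpoint case of the Bennett--Carbery--Tao multilinear Kakeya conjecture. \emph{Acta Math.}, 205:263--286.
\item Kaplan, H., Sharir, M., and Shustin, E. (2010). On lines and joints. \emph{Discrete Comput. Geom.}, 44:838--843.
\item Kulesza, A. and Taskar, B. (2012). Determinantal point processes for machine learning. \emph{Found. Trends Mach. Learn.}, 5:123--286.
\item Macintyre, A. J. and Fuchs, W. H. J. (1940). Inequalities for the logarithmic derivatives of a polynomial. \emph{J. London Math. Soc.}, 15:162--168.
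\item McCann, R. J. (1997). A convexity principle for interacting gases. \emph{Adv. Math.}, 128:153--179.
\item Mukhopadhyay, M. and Dunson, D. B. (2017). Targeted random projection for prediction from high-dimensional features. arXiv:1712.02445.
\item Parzer, R., Filzmoser, P., and Vana-G\"ur, L. (2023). Sparse data-driven random projection in regression for high-dimensional data. arXiv:2312.00130.
\item Raskutti, G., Wainwright, M. J., and Yu, B. (2011). Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. \emph{IEEE Trans. Inform. Theory}, 57:6976--6994.
\item Serre, D. (2018). Divergence-free positive symmetric tensors and fluid dynamics. \emph{Ann. Inst. H. Poincar\'e C}, 35:1209--1234.
\item Tibshirani, R. J. and Taylor, J. (2012). Degrees of freedom in lasso problems. \emph{Ann. Statist.}, 40:1198--1232.
\item Uhler, C., Raskutti, G., B\"uhlmann, P., and Yu, B. (2013). Geometry of the faithfulness assumption in causal inference. \emph{Ann. Statist.}, 41:436--463.
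\item Villani, C. (2003). \emph{Topics in Optimal Transportation}. American Mathematical Society.
\item Wang, G., Sarkar, A., Carbonetto, P., and Stephens, M. (2020). A simple new approach to variable selection in regression, with application to genetic fine mapping. \emph{J. R. Stat. Soc. B}, 82:1273--1300.
\item Wang, H. (2009). Forward regression for ultra-high dimensional variable screening. \emph{J. Amer. Statist. Assoc.}, 104:1512--1524.
\item Wang, X. and Leng, C. (2016). High dimensional ordinary least squares projection for screening variables. \emph{J. R. Stat. Soc. B}, 78:589--611.
\item Zhang, N., Jiang, W., and Lan, Y. (2018). On the sure screening properties of iteratively sure independence screening algorithms. arXiv:1812.01367.
\item Zhang, R. (2018). The endpoint perturbed Brascamp--Lieb inequalities with examples. \emph{Anal. PDE}, 11:555--581.
\end{list}
\end{document}
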